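\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\boldsymbol{\omega}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{\bf A Short Proof of the Generalization Bound for\\ Sparse Random Feature Expansions}
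\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sparse random feature expansion fits random Fourier features by basis pursuit and keeps the $s$ largest coefficients. Hashemi, Schaeffer, Shi, Topcu, Tran, and Ward bounded its generalization error using coherence and sparse recovery. We give a short proof of their bound, with the same hypotheses and the same probability, from one concentration lemma and the positivity of the Gaussian kernel. Their two unspecified constants can be taken to be $C'=4$ and $C=7+2^{d/4}$ in dimension $d$. One can take $C=8$ when data are scarce, when the number of samples is near its prescribed minimum, or when pruning is omitted. A separate counterexample shows that in the full range of the theorem, $C$ must grow exponentially with $d$. The same two tools also give the bound for low order functions.
\end{abstract}

\section{Introduction}\label{sec:intro}
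Minimizing an $\ell_1$ norm can serve two purposes. It can identify a sparse coefficient vector, which requires the features to be far from linearly dependent. It can also simply keep the coefficients small, which requires nothing of the features. The first use is the subject of compressive sensing \cite{FR}. The second is often enough when only the prediction error matters \cite{GR,Chatterjee}.

Random feature methods \cite{RR07,RR08} approximate a function by a combination of $N$ plane waves with random frequencies. Hashemi et al.\ \cite{HSSTTW} proposed to fit this combination to $m$ samples by $\ell_1$-minimization and then to prune it. They called the result the \emph{sparse random feature expansion} (SRFE). Their main result \cite[Theorem~1]{HSSTTW} bounds its $L^2$ error, and their argument follows the compressive sensing route. It needs a uniform approximation bound (through Rademacher symmetrization and contraction), a coherence estimate, the stability theorem for basis pursuit and a thresholded version of it, and the restricted isometry property for a second, independent sample.

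Later analyses also go through the conditioning of the feature matrix. Chen and Schaeffer \cite{CS} estimate restricted isometry constants directly and, under different hypotheses, reduce the number of samples. Xie et al.\ \cite{XSSW} refine the bound in terms of the largest singular value. Saha et al.\ \cite{SST} adapt the proof to a greedy algorithm, assuming an upper bound on $N$. In this paper we use $\ell_1$-minimization only for the second purpose, and we never show that any coefficient is recovered.

\subsection{Contribution}
We prove \cite[Theorem~1]{HSSTTW} with explicit constants. The whole proof is in Section~\ref{sec:proof}, and the only result it quotes is McDiarmid's inequality. The idea is that the reference vector $\bc^\star$ in the theorem has entries of size $O(1/N)$. If its $\ell_1$ norm is large compared with $s/N$, then its best $s$-term error is comparable to that norm, and the theorem follows from the triangle inequality. Otherwise the minimizer has $\ell_1$ norm $O(s/N)$, so every coefficient removed by pruning is $O(1/N)$. Since the Gaussian kernel is positive, the removed part can then be compared with the plain average of all the features.

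The constants need a comment. The statement in \cite{HSSTTW} does not say what they may depend on, and its proof suggests that they are absolute. \emph{With absolute constants the statement is false} (Theorem~\ref{thm:lower}); the gap is in the coherence estimate (Remark~\ref{rem:coherence}). Our constant $C$ is exponential in $d$ in the worst case, as it has to be. It is absolute in the regimes of Corollary~\ref{cor:absolute}, and also whenever the coherence bound used in \cite{HSSTTW} does hold. The counterexample is not used in the proof of the bound.

Several ingredients are borrowed. The vector $\bc^\star$ and its role as a feasible point come from \cite{HSSTTW}. Lemma~\ref{lem:conc} is the concentration argument of Rahimi and Recht \cite{RR08}. Comparing Gram matrices entry by entry on an $\ell_1$ ball is the device of Greenshtein and Ritov \cite{GR}. The first step of Lemma~\ref{lem:majorant} is the classical majorant principle for exponential sums \cite[Chapter~7]{Montgomery}. To our knowledge, the case distinction, the use of a majorant to control pruning, and the counterexample are new.

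\section{The Sparse Random Feature Expansion}\label{sec:setting}
\textbf{Notation.} Fix $\gamma,\sigma>0$ and put $a=\gamma^2\sigma^2$. Let $\mu=\N(\mathbf 0,\gamma^2\I_d)$, let $\rho$ be the density of $\N(\mathbf 0,\sigma^2\I_d)$, and let $\phi_{\w}(\x)=\exp(i\langle\x,\w\rangle)$. The samples $\x_1,\dots,\x_m\sim\mu$ and the weights $\w_1,\dots,\w_N\sim\rho$ are all independent. We write
\[
\phi_j=\phi_{\w_j},\qquad \Phi\bc=\sum_{j=1}^N c_j\phi_j\quad(\bc\in\CC^N),\qquad \A=[\phi_j(\x_k)]_{k,j}\in\CC^{m\times N}.
\]
Norms and inner products carry the subscript $\mu$ in $L^2(\mu)$, and the subscript $m$ in $L^2$ of the empirical measure $\frac1m\sum_k\delta_{\x_k}$. Both norms of $\Phi\bc$ are at most $\|\bc\|_1$. The best $s$-term error $\kappa_{s,1}(\bc)$ is the $\ell_1$ norm of $\bc$ after its $s$ entries of largest modulus are deleted.

The target is a \emph{bounded $\rho$-norm function}, that is,
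\[
f=\int_{\R^d}\alpha(\w)\phi_{\w}\,d\w\qquad\text{with}\qquad \|f\|_\rho:=\sup_{\w}\frac{|\alpha(\w)|}{\rho(\w)}<\infty .
\]
Its reference vector $\bc^\star$ has entries $c^\star_j=\alpha(\w_j)/(N\rho(\w_j))$. We observe $y_k=f(\x_k)+e_k$, where either $|e_k|\le2\nu$ for all $k$, or the $e_k$ are i.i.d.\ $\N(0,\nu^2)$. Given $\eta$ and an integer $s\ge1$, the SRFE has two steps.
\begin{enumerate}
\item \emph{Basis pursuit.} Choose $\hat\bc$ minimizing $\|\bc\|_1$ subject to $\|\A\bc-\y\|_2\le\eta\sqrt m$.
\item \emph{Pruning.} Obtain $\bc^\sharp$ by keeping the $s$ entries of $\hat\bc$ of largest modulus and setting the others to zero. Output $f^\sharp=\Phi\bc^\sharp$.
\end{enumerate}
All results below hold for every choice of minimizer and every way of breaking ties.

\section{Low Order Functions}\label{sec:low}
A variant in \cite{HSSTTW} treats targets $f(\x)=\frac1K\sum_{\ell=1}^K g_\ell(\x|_{\cS_\ell})$, where the $\cS_\ell$ are distinct sets of $q$ coordinates. Here $\rho$ is the density of $\N(\mathbf 0,\sigma^2\I_q)$, and each $g_\ell$ is a bounded $\rho$-norm function on $\R^q$ with transform $\alpha_\ell$. For every set $\cS$ of $q$ coordinates, one independently draws $n$ weights supported on $\cS$, with density $\rho$ there. Thus $N=n\binom dq$. The reference vector has entries $c_j^\star=\alpha_\ell(\w_j|_{\cS_\ell})/(Kn\rho(\w_j|_{\cS_\ell}))$ if $\w_j$ was drawn for $\cS_\ell$, and $c_j^\star=0$ if it was drawn for none of these sets. The data and the two steps above are unchanged.

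\section{Theoretical Analysis}\label{sec:thm}
Throughout, $0<\delta<1/5$, since otherwise a statement holding with probability $1-5\delta$ is empty.

\subsection{Generalization Error}
The hypotheses of the following theorem are those of \cite[Theorem~1]{HSSTTW}, and \eqref{eq:original} is the conclusion stated there.

\begin{theorem}[\textbf{Bounded $\rho$-norm Functions}]\label{thm:main}
In the setting of Section~\ref{sec:setting}, let $\epsilon>0$ and $\eta=\sqrt{2(\epsilon^2\|f\|_\rho^2+4\nu^2)}$. Assume that
\begin{align}
\gamma^2\sigma^2&\ge\frac12\left(\Big(\frac{\sqrt{41}(2s-1)}2\Big)^{2/d}-1\right),\label{eq:H1}\\
N&=\frac4{\epsilon^2}\left(1+4\gamma\sigma d\sqrt{1+\sqrt{\tfrac{12}d\log\tfrac m\delta}}+\sqrt{\tfrac12\log\tfrac1\delta}\right)^2,\label{eq:H2}\\
m&\ge4(2\gamma^2\sigma^2+1)^d\log\frac{N^2}\delta.\label{eq:H3}
\end{align}
Then $\theta:=s(1+\gamma^2\sigma^2)^{-d/2}$ is at most $2^{d/2}$, and with probability at least $1-5\delta$,
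\begin{equation}\label{eq:main}
\|f-f^\sharp\|_\mu\le4\,\kappa_{s,1}(\bc^\star)+\big(7+\sqrt\theta\,\big)\sqrt{\epsilon^2\|f\|_\rho^2+4\nu^2}.
\end{equation}
In particular, with $C'=4$ and $C=7+2^{d/4}$,
\begin{equation}\label{eq:original}
\begin{aligned}
\|f-f^\sharp\|_\mu\le{}&C'\Big(1+N^{\frac12}s^{-\frac12}m^{-\frac14}\log^{\frac14}\tfrac1\delta\Big)\kappa_{s,1}(\bc^\star)\\
&+C\Big(1+N^{\frac12}m^{-\frac14}\log^{\frac14}\tfrac1\delta\Big)\sqrt{\epsilon^2\|f\|_\rho^2+4\nu^2}.
\end{aligned}
\end{equation}
\end{theorem}

The dimension drops out of $C$ in the cases below. The first contains the data-scarce regime $m\le N$ for which the method was designed.

\begin{corollary}[\textbf{Absolute Constants}]\label{cor:absolute}
In Theorem~\ref{thm:main} one can take $C'=4$ and $C=8$ if any one of the following holds:
\begin{itemize}
\item[(a)] $m\le N^{4/3}$;
\item[(b)] $m$ is at most twice the right-hand side of \eqref{eq:H3};
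\item[(c)] $\gamma^2\sigma^2$ is at least twice the right-hand side of \eqref{eq:H1};
\item[(d)] the pruning step is omitted.
\end{itemize}
\end{corollary}

The next result gives \cite[Theorem~2]{HSSTTW} with constants that do not depend on the ambient dimension. It is proved in Appendix~\ref{app:low}.

\begin{theorem}[\textbf{Order-$q$ Functions}]\label{thm:low}
In the setting of Section~\ref{sec:low}, put $M=\frac1K\sum_\ell\|g_\ell\|_\rho$, $\tilde\epsilon=\epsilon\binom dq^{1/2}$, and $\eta=\sqrt{2(\tilde\epsilon^2M^2+4\nu^2)}$. Assume \eqref{eq:H1} with the exponent $2/q$, assume \eqref{eq:H2} with $\frac q2\log\frac d\delta$ in place of $\frac12\log\frac1\delta$, and assume
\[
m\ge4(2a+1)^{\max\{2q-d,0\}}(a+1)^{\min\{2q,2d-2q\}}\log\frac{N^2}\delta .
\]
Then $\|f-f^\sharp\|_\mu\le2\kappa_{s,1}(\bc^\star)+(3+2^{q^2/8})\,\tilde\epsilon M$ with probability at least $1-5\delta$.
\end{theorem}

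Finally, Appendix~\ref{app:lower} shows that an exponential factor is needed in Theorem~\ref{thm:main}.

\begin{theorem}[\textbf{Dependence on the Dimension}]\label{thm:lower}
Fix $\delta$, and let $\gamma=1$ and $\nu=0$. For every large $d$ there are parameters satisfying \eqref{eq:H1}--\eqref{eq:H3} with $m=N^3$, and a function $f$ with $\|f\|_\rho=1$, such that the SRFE of Theorem~\ref{thm:main} satisfies
\[
\kappa_{s,1}(\bc^\star)=0\qquad\text{and}\qquad\|f-f^\sharp\|_\mu\ge1.04^d\,\epsilon
\]
with probability tending to $1$ as $d\to\infty$. Hence \eqref{eq:original} requires $C\ge\frac12\,1.04^d$ for large $d$.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}
We use one probabilistic lemma and one deterministic lemma.

\begin{lemma}[\textbf{Concentration}]\label{lem:conc}
Let $X_1,\dots,X_n$ be independent random vectors in a separable Hilbert space, with $\|X_j\|\le b_j$ and $\sum_jb_j^2\le b^2$. With probability at least $1-\delta$,
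\[
v:=\Big\|\sum_j(X_j-\E X_j)\Big\|\le b\Big(1+\sqrt{2\log(1/\delta)}\Big).
\]
\end{lemma}
\begin{proof}
Independence gives $\E v^2\le\sum_j\E\|X_j\|^2\le b^2$, so $\E v\le b$. Changing $X_j$ changes $v$ by at most $2b_j$. McDiarmid's inequality \cite{McDiarmid} therefore gives $\PP(v>\E v+u)\le\exp(-u^2/(2b^2))$.
\end{proof}

\begin{lemma}[\textbf{Majorant}]\label{lem:majorant}
If $|t_j|\le p_j$ for all $j$, then for any weights and any $\psi\in L^2(\mu)$,
\[
\|\Phi\bt\|_\mu\le\|\Phi\bp-\psi\|_\mu+\sqrt{\|\bt\|_1\|\psi\|_{L^1(\mu)}}.
\]
\end{lemma}
\begin{proof}
Let $F=\sum_j|t_j|\phi_j$. Every $\langle\phi_j,\phi_\ell\rangle_\mu=\exp(-\gamma^2\|\w_j-\w_\ell\|^2/2)$ is positive. Hence $\|\Phi\bt\|_\mu\le\|F\|_\mu$ and, since $|F|\le\|\bt\|_1$ pointwise,
\[
\|F\|_\mu^2\le\langle F,\Phi\bp\rangle_\mu\le\|F\|_\mu\|\Phi\bp-\psi\|_\mu+\|\bt\|_1\|\psi\|_{L^1(\mu)}.
\]
For nonnegative numbers, $T^2\le Tu+v$ implies $T\le u+\sqrt v$.
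\end{proof}

Write $M=\|f\|_\rho$ and $L=\|\bc^\star\|_1$, so that $|c_j^\star|\le M/N$ and $L\le M$. The hypotheses give
\begin{equation}\label{eq:used}
s\le(1+2a)^{d/2},\qquad \epsilon\sqrt N\ge2+\sqrt{2\log(1/\delta)},\qquad m\ge41s^2\log(N^2/\delta).
\end{equation}
The first of these shows that $\theta\le2^{d/2}$.

\subsubsection{The random events}
Let $\psi(\x)=\E_{\w}\phi_{\w}(\x)=\exp(-\sigma^2\|\x\|^2/2)$, so that $\|\psi\|_{L^1(\mu)}=(1+a)^{-d/2}$. Each of the following five inequalities fails with probability at most $\delta$:
\begin{gather}
\|\Phi\bc^\star-f\|_\mu\le\epsilon M,\qquad\|\Phi\bc^\star-f\|_m\le\epsilon M,\qquad\Big\|\frac1N\sum_j\phi_j-\psi\Big\|_\mu\le\epsilon,\label{eq:E1}\\
\max_{j,\ell}\big|\langle\phi_j,\phi_\ell\rangle_m-\langle\phi_j,\phi_\ell\rangle_\mu\big|\le\frac1{2s},\qquad\|\mathbf e\|_2\le2\nu\sqrt m.\label{eq:E2}
\end{gather}
Indeed, the first three are Lemma~\ref{lem:conc} with the samples fixed. The fourth is Lemma~\ref{lem:conc} in $\CC$ with the weights fixed, applied to each pair $(j,\ell)$ with $b=m^{-1/2}$ and confidence $\delta/N^2$; note that $(1+\sqrt2)/\sqrt{41}<1/2$. The fifth is immediate for bounded noise. For Gaussian noise it follows from $m\ge2\log(1/\delta)$ and
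\begin{equation}\label{eq:chi}
\PP(\chi_m^2>4m)\le e^{-m}\,\E e^{\chi_m^2/4}=(\sqrt2/e)^m\le e^{-m/2}.
\end{equation}

Assume from now on that all five hold. Since $\epsilon M+2\nu\le\eta$, the vector $\bc^\star$ is feasible, and therefore $\|\bc^\sharp\|_1\le\|\hat\bc\|_1\le L$.

\subsubsection{Bounding the error when $L>2sM/N$}
Any $s$ entries of $\bc^\star$ have total modulus at most $sM/N<L/2$, so $\kappa_{s,1}(\bc^\star)\ge L/2$. Thus
\[
\|f-f^\sharp\|_\mu\le\epsilon M+\|\bc^\star-\bc^\sharp\|_1\le\epsilon M+2L\le\epsilon M+4\kappa_{s,1}(\bc^\star).
\]

\subsubsection{Bounding the error when $L\le2sM/N$}
Since also $L\le M$, we have $L^2/s\le2M^2/N\le\epsilon^2M^2/2$. Put $\bh=\bc^\star-\hat\bc$ and $\bt=\hat\bc-\bc^\sharp$, so that
\[
f-f^\sharp=(f-\Phi\bc^\star)+\Phi\bh+\Phi\bt .
\]
Both $\bc^\star$ and $\hat\bc$ are feasible, so $\|\Phi\bh\|_m\le2\eta$. Expanding the square and using \eqref{eq:E2} and $\|\bh\|_1\le2L$, we get
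\begin{equation}\label{eq:fit}
\|\Phi\bh\|_\mu^2\le\|\Phi\bh\|_m^2+\frac{\|\bh\|_1^2}{2s}\le4\eta^2+\epsilon^2M^2 .
\end{equation}
A discarded entry is no larger than any of the $s$ retained ones, so $|t_j|\le L/s\le2M/N$. Lemma~\ref{lem:majorant}, with $p_j=2M/N$ and the function $2M\psi$, gives
\begin{equation}\label{eq:prune}
\|\Phi\bt\|_\mu\le2\epsilon M+\sqrt{2LM(1+a)^{-d/2}}\le2\epsilon M+2M\sqrt{\theta/N}\le(2+\sqrt\theta\,)\epsilon M .
\end{equation}
Altogether, $\|f-f^\sharp\|_\mu\le2\eta+(4+\sqrt\theta\,)\epsilon M$. Since $2\sqrt2+4<7$, this proves \eqref{eq:main}, and \eqref{eq:original} follows.\qed

\subsection{Consequences of the Proof}
\begin{proof}[Proof of Corollary~\ref{cor:absolute}]
In case (c) we have $\theta\le1$, and in case (d) we have $\bt=\mathbf 0$. For (a), the inequality $(1+a)^2\ge1+2a$ gives $\theta\le(1+2a)^{d/4}\le m^{1/4}$. Hence $\sqrt\theta\le m^{1/8}\le N^{1/2}m^{-1/4}$.

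For (b) we may assume $m>N$, by (a). Since $\|\psi\|_\mu=(1+2a)^{-d/4}$, Lemma~\ref{lem:majorant} with the zero function replaces \eqref{eq:prune} by $\|\Phi\bt\|_\mu\le2M(\epsilon+(1+2a)^{-d/4})$. Condition \eqref{eq:H1} gives $e^{ad}\ge\sqrt{41}/2>e$, so $ad\ge1$. By (b) and \eqref{eq:H2},
\[
m(1+2a)^{-d}\le16\log(m/\delta)\le N^2\epsilon^4 .
\]
Therefore $\|\Phi\bt\|_\mu\le2\epsilon M(1+N^{1/2}m^{-1/4})$, which suffices.
\end{proof}

\begin{remark}\label{rem:coherence}
The lemma titled ``Coherence Analysis'' in \cite{HSSTTW} asserts that \eqref{eq:H1} and \eqref{eq:H3} imply, with probability $1-\delta$,
\begin{equation}\label{eq:coh}
\max_{j\ne\ell}|\langle\phi_j,\phi_\ell\rangle_m|\le\frac4{\sqrt{41}(2s-1)} .
\end{equation}
This fails for large $N$. If $d,\gamma,\sigma,s$ are fixed and $N\to\infty$, the distance between the two closest weights tends to $0$, so the left-hand side tends to $1$ in probability. The argument there applies Bernstein's inequality around the unconditional mean, although the summands are independent only when the weights are fixed. When \eqref{eq:coh} does hold, \eqref{eq:E2} lets us replace \eqref{eq:prune} by
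\[
\|\Phi\bt\|_\mu^2\le\|\bt\|_2^2+\frac{3\|\bt\|_1^2}{2s}\le\frac{5L^2}{2s}\le4\epsilon^2M^2,
\]
and we obtain \eqref{eq:main} without the term $\sqrt\theta$.
\end{remark}

\begin{remark}
Applying Lemma~\ref{lem:majorant} to the $s$ largest entries of $\bc^\star$ gives $\|f\|_\mu\le\kappa_{s,1}(\bc^\star)+(2+\sqrt\theta\,)\epsilon M$ on the same event. Thus the zero function also satisfies \eqref{eq:main}. Under these hypotheses a target with a compressible reference vector is already small in $L^2(\mu)$, which helps explain why sparse recovery is not needed.
\end{remark}

\section{Conclusion}
The generalization bound for the SRFE follows from the feasibility of $\bc^\star$, the size of its entries, and the positivity of the Gaussian kernel. The dimension enters the constant only through pruning. For large $d$, the best constant $C$ in \eqref{eq:original} lies between $\frac12\,1.04^d$ and $7+2^{d/4}$. We have not determined the exact exponential rate, nor the best dependence on $q$ in Theorem~\ref{thm:low}.

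\newpage
\appendix
\begin{center}\textbf{\Large Supplementary Material}\end{center}

\section{Proof for Low Order Functions}\label{app:low}
\begin{proof}[Proof of Theorem~\ref{thm:low}]
Put $\Lambda=\log(1/\delta)>1$, $r=1+\sqrt{2\Lambda}$, $W=\epsilon\sqrt N=\tilde\epsilon\sqrt n$, and $\kappa=\kappa_{s,1}(\bc^\star)$. Since $(1+a)^2\ge1+2a$, the hypotheses give
\[
s\le(1+2a)^{q/2},\qquad W\ge2+8\sqrt a\,\Lambda^{1/4}+\sqrt{2q\Lambda},\qquad m\ge41s^2\log(N^2/\delta).
\]
Let $p_j=\|g_\ell\|_\rho/(Kn)$ if $\w_j$ was drawn for $\cS_\ell$, and $p_j=0$ otherwise. Then $|c_j^\star|\le p_j\le M/n$ and $\|\bp\|_1=M$, so $\|\bp\|_2^2\le M^2/n$. The function $\psi=\E\Phi\bp$ has $\|\psi\|_{L^1(\mu)}=M(1+a)^{-q/2}$. As in Section~\ref{sec:proof}, with probability at least $1-5\delta$ we have \eqref{eq:E2} and
\[
\max\big\{\|\Phi\bc^\star-f\|_\mu,\ \|\Phi\bc^\star-f\|_m,\ \|\Phi\bp-\psi\|_\mu\big\}\le rM/\sqrt n .
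\]
Let $\z$ retain the $s$ largest entries of $\bc^\star$. Then $\|\z\|_1\le M\min\{1,s/n\}\le M\sqrt{s/n}$. Lemma~\ref{lem:majorant} gives $\|\Phi\z\|_\mu\le(r+2^{q/4})M/\sqrt n$, and \eqref{eq:E2} gives $\|\Phi\z\|_m\le\|\Phi\z\|_\mu+M/\sqrt n$.

Suppose first that $W\ge2r+1+2^{q/4}$. Then $f-\Phi(\bc^\star-\z)$ has both norms at most $\tilde\epsilon M$. So $\bc^\star-\z$ is feasible, which gives $\|f^\sharp\|_\mu\le\|\hat\bc\|_1\le\kappa$. Also $\|f\|_\mu\le\kappa+\tilde\epsilon M$, and the claim follows.

Suppose next that $W<2r+1+2^{q/4}$. Since $W\ge r$, the vector $\bc^\star$ is feasible, and
\[
\|f-f^\sharp\|_\mu\le\tilde\epsilon M+2\|\bc^\star\|_1\le2\kappa+\big(1+2\sqrt s/W\big)\tilde\epsilon M .
\]
If $q\ge4$, the two bounds on $W$ give $8\sqrt a\le1+2^{q/4}$. Hence $1+2a\le2^{q/2}$ and $2\sqrt s/W\le\sqrt s\le2^{q^2/8}$. If $q\le3$, they give $8\sqrt a\le1+2^{3/4}+2\sqrt{2\Lambda}$. Hence $a\le\Lambda$ and $s\le(1+2a)^{3/2}\le\sqrt2+4a\sqrt\Lambda\le W^2$. In both cases the claim follows.
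\end{proof}

\section{Necessity of the Dependence on the Dimension}\label{app:lower}
We construct a target for which $\bc^\star$ is $s$-sparse, but basis pursuit spreads its mass over many more than $s$ features. All limits are as $d\to\infty$, and inequalities are asserted for large $d$. We write $X\approx Y$ if $X/Y=e^{o(d)}$. The phrase ``with high probability'' means with probability tending to $1$. Take $\gamma=1$, $\nu=0$, and
\[
\sigma=\log d,\qquad N=\big\lceil(5\sigma^2/2)^{d/2}\big\rceil,\qquad s=\big\lfloor(2\sigma^2)^{d/2}/7\big\rfloor,\qquad m=N^3 .
\]
Define $\epsilon$ by \eqref{eq:H2}. Then \eqref{eq:H1} and \eqref{eq:H3} hold, and $\eta=\sqrt2\,\epsilon\approx N^{-1/2}$ when $\|f\|_\rho=1$.

We first bound the Gram matrix from below. We use the standard decoupling method \cite{Vershynin,KRM} and the following consequence of \cite[Theorem~5.1(1)]{Tropp}. There is an absolute constant $C_0$ such that independent random positive semidefinite matrices $\mathbf T_j$ of a common size at most $N$ satisfy, in the operator norm,
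\begin{equation}\label{eq:tropp}
\E\Big\|\sum_j\mathbf T_j\Big\|\le2\Big\|\sum_j\E\mathbf T_j\Big\|+C_0\log(2N)\,\E\max_j\|\mathbf T_j\| .
\end{equation}

\begin{lemma}[\textbf{Lower Bound for the Gram Matrix}]\label{lem:gram}
With high probability, $\|\Phi\bc\|_\mu\ge\frac12\|\bc\|_2$ for all $\bc\in\CC^N$.
\end{lemma}
\begin{proof}
Write $\x\sim\mu$ as $\sqrt{0.95}\,\z+\sqrt{0.05}\,\z'$ with independent standard Gaussian vectors $\z,\z'$. Let $w$ be the density of the measure $\PP(\x\in\cdot\,,\ \|\z\|^2\ge d)$. It is at most the density of $\mu$, and $\sup w\le(2\pi\cdot0.95e)^{-d/2}$. The matrix $\bH$ with entries $H_{j\ell}=\int\overline{\phi_j}\phi_\ell\,w$ satisfies
\[
0\le\bc^*\bH\bc\le\|\Phi\bc\|_\mu^2,\qquad H_{jj}=\PP(\chi_d^2\ge d)\to\tfrac12,\qquad|H_{j\ell}|^2\le e^{-\|\w_j-\w_\ell\|^2/20}.
\]
It suffices to show that $D\to0$, where $D$ is the expected norm of the off-diagonal part of $\bH$. By Plancherel's theorem, every bounded $F$ satisfies
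\begin{equation}\label{eq:planch}
\E_{\w}\Big|\int\overline{\phi_{\w}}F\,w\Big|^2\le(2\pi)^d\sup\rho\,\sup w\int|F|^2w\le\vartheta\int|F|^2w,
\end{equation}
where $\vartheta=(0.95e\sigma^2)^{-d/2}$. Since $0.95e>5/2$, the quantity $N\vartheta$ is exponentially small in $d$.

We next bound $R=\E\max_j\sum_{\ell\ne j}|H_{j\ell}|^2$. Multiplying $\sup\rho$ by the volume of a ball gives, for $j\ne\ell$,
\[
\PP\big(\|\w_j-\w_\ell\|^2\le\sqrt d\,\big)\le\big(e/(\sigma^2\sqrt d\,)\big)^{d/2}\le N^{-4}.
\]
So, outside an event of probability $N^{-2}$, all off-diagonal entries have $|H_{j\ell}|^2\le\beta:=e^{-\sqrt d/20}$. Given $\w_j$, the variables $Y_{j\ell}=\min\{1,|H_{j\ell}|^2/\beta\}$, $\ell\ne j$, are independent, and their means are at most $\vartheta/\beta$ by \eqref{eq:planch}. As $e^y\le1+2y$ on $[0,1]$, we get $\E\exp(\sum_{\ell\ne j}Y_{j\ell})\le\exp(2N\vartheta/\beta)$. Summing over $j$ and applying Jensen's inequality gives
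\[
R\le\beta\log N+2N\vartheta+N^{-1}=o(1/\log N).
\]

Fix a partition of the indices into sets $I$ and $J$, and condition on the weights indexed by $J$. The rows of the block $\bH_{IJ}$ are then independent, and \eqref{eq:planch} shows that the conditional mean of $\bH_{IJ}^*\bH_{IJ}$ has norm at most $N\vartheta\|\bH_{JJ}\|$. Apply \eqref{eq:tropp} to the outer products of these rows and remove the conditioning:
\[
\E\|\bH_{IJ}\|^2\le2N\vartheta(1+D)+C_0R\log(2N).
\]
The off-diagonal part of $\bH$ is four times the average, over all partitions, of $\bH_{IJ}$ padded with zeros. Hence $D^2\le o(1)(1+D)$, and $D\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the target.} Let $B\subset B'$ be the centered balls of radii $\sigma\sqrt{d/2}$ and $\sigma\sqrt{d/2}+2\sqrt d$. Let $V$ and $V'$ be their volumes divided by $(2\pi)^{d/2}$. By Stirling's formula and $\sigma\to\infty$,
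\[
V\approx V'\approx(e\sigma^2/2)^{d/2},\qquad\min_{B'}\rho\approx(2\pi\sigma^2)^{-d/2}e^{-d/4}.
\]
In particular, $\rho(B):=\int_B\rho\ge(e/4)^{d/4}e^{-o(d)}$. In this proof, set $L=s/(4N)\approx(16/25)^{d/4}$. Since $16/25<e/4$, the ratio $p=L/\rho(B)$ is exponentially small. Define
\[
g=p\int_B\phi_{\w}\,\rho(\w)\,d\w,\qquad u=\lambda(2\pi)^{-d/2}\int_{B'}\phi_{\w}\,d\w,
\]
where $\lambda>0$ is chosen so that $\|u\|_\mu=\eta=\sqrt2\,\epsilon$. We have $\langle\phi_{\w},u\rangle_\mu=\lambda\,\PP(\w+\z\in B')$ for a standard Gaussian vector $\z$. With $\zeta=e^{-d/2}$, inequality \eqref{eq:chi} gives
\begin{equation}\label{eq:flat}
0\le\langle\phi_{\w},u\rangle_\mu\le\lambda\ \text{ for all }\w,\qquad\langle\phi_{\w},u\rangle_\mu\ge(1-\zeta)\lambda\ \text{ for }\w\in B .
\end{equation}
Integrating over $B'$ gives $(1-\zeta)\lambda^2V\le\eta^2\le\lambda^2V'$. Therefore
\begin{equation}\label{eq:scales}
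\lambda\approx(NV)^{-1/2},\qquad N\lambda\approx(5/e)^{d/4},\qquad N\lambda L\approx\Theta:=\big(16/(5e)\big)^{d/4}.
\end{equation}
Note that $\Theta^{1/d}>1.041$.

Now $g+u=\int h(\w)\phi_{\w}\,\rho(\w)\,d\w$ with $h=p\mathbf 1_B+\lambda(2\pi)^{-d/2}\mathbf 1_{B'}/\rho$. The second summand is at most $(4/5)^{d/4}e^{o(d)}$, and its integral against $\rho$ is $\lambda V'\approx L/\Theta$. So $0\le h\le1$ and $\int h\rho\le2L$. Partition $B'$ into finitely many cells $U$ of diameter at most $N^{-2}$, and choose in each cell a subset of $\rho$-measure $\int_Uh\rho$. Let $\Omega$ be the union of these subsets, and put
\[
f=\int_\Omega\phi_{\w}\,\rho(\w)\,d\w .
\]
Then $\|f\|_\rho=1$. Since $\|\phi_{\w}-\phi_{\w'}\|_\mu\le\|\w-\w'\|$, we have $\|f-g-u\|_\mu\le N^{-2}$. The number of nonzero entries of $\bc^\star$ is binomial with mean at most $2LN=s/2$. Thus $\kappa_{s,1}(\bc^\star)=0$ with high probability.

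\emph{Step 2: the constraint.} Let $\xi=\sqrt{L/(Nd)}$, so that $\xi^2=N^{-1-o(1)}$ and $\xi\sqrt s=2L/\sqrt d$. Define
\[
Q(\bc)=\|g+u-\Phi\bc\|_\mu^2-\eta^2=\|\Phi\bc-g\|_\mu^2-2\re\langle\Phi\bc-g,u\rangle_\mu .
\]
The functions $f,\phi_1,\dots,\phi_N$ are bounded by $1$. By Lemma~\ref{lem:conc} and a union bound, with high probability all their empirical inner products are within $O(N^{-3/2}\sqrt{\log N})=o(\xi^2)$ of those in $L^2(\mu)$. Hence, for all $\bc$ with $\|\bc\|_1\le1$,
\begin{equation}\label{eq:feas}
Q(\bc)\le-\xi^2\ \Longrightarrow\ \bc\text{ is feasible}\ \Longrightarrow\ Q(\bc)\le\xi^2 .
\end{equation}

\emph{Step 3: a spread feasible vector.} With high probability, the number $n$ of weights in $B$ is at least $N\rho(B)/2$. Let $\bar\bc$ equal $L/n$ at those indices and $0$ elsewhere. Conditionally on this index set, $\Phi\bar\bc$ has mean $g$, and its variance in $L^2(\mu)$ is at most $\|\bar\bc\|_2^2=L^2/n\le2pd\,\xi^2=o(\xi^2)$. So with high probability,
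\begin{equation}\label{eq:spread}
\|\bar\bc\|_2\le\xi,\qquad\|\Phi\bar\bc-g\|_\mu\le\xi .
\end{equation}
Let $\tau=5\xi^2/(\lambda L)\approx(e/5)^{d/4}$, so that $\tau\to0$ and $\zeta=o(\tau)$. Positivity of the kernel and $p\le1$ give $\|g\|_\mu^2\le\|\E_{\w}\phi_{\w}\|_\mu^2=(1+2\sigma^2)^{-d/2}\le1/s$. Therefore
\[
\tau\|g\|_\mu/\xi\le\tau/(\xi\sqrt s)\approx1/\Theta\to0 .
\]
For $\bc=(1+\tau)\bar\bc$, it follows that $\|\Phi\bc-g\|_\mu\le(1+\tau)\xi+\tau\|g\|_\mu\le2\xi$. By \eqref{eq:flat},
\[
\re\langle\Phi\bc-g,u\rangle_\mu\ge\lambda L\big((1+\tau)(1-\zeta)-1\big)\ge\lambda L\tau/2 .
\]
Thus $Q(\bc)\le4\xi^2-5\xi^2$. By \eqref{eq:feas}, $\bc$ is feasible, and so $\|\hat\bc\|_1\le(1+\tau)L\le1$.

\emph{Step 4: the effect of pruning.} By \eqref{eq:feas} and \eqref{eq:flat},
\[
\|\Phi\hat\bc-g\|_\mu^2\le\xi^2+2\re\langle\Phi\hat\bc-g,u\rangle_\mu\le\xi^2+2\lambda L(\tau+\zeta)\le16\xi^2 .
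\]
Lemma~\ref{lem:gram} and \eqref{eq:spread} now give $\|\hat\bc-\bar\bc\|_2\le10\xi$ and $\|\hat\bc\|_2\le11\xi$. Since $\bc^\sharp$ retains only $s$ entries, $\|\bc^\sharp\|_1\le11\xi\sqrt s=22L/\sqrt d$. Using \eqref{eq:flat} once more,
\[
\eta\,\|g+u-f^\sharp\|_\mu\ge\re\langle g+u-f^\sharp,u\rangle_\mu\ge\lambda L\big(1-\zeta-22/\sqrt d\,\big)\ge\lambda L/2 .
\]
By \eqref{eq:scales}, $\|f-f^\sharp\|_\mu\ge\lambda L/(2\eta)-N^{-2}\approx\Theta\,\epsilon$, which exceeds $1.04^d\epsilon$ for large $d$. Finally, since $m=N^3$ and $\kappa_{s,1}(\bc^\star)=0$, the right-hand side of \eqref{eq:original} is at most $2C\epsilon$.
\end{proof}

\end{document}
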